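# Divergence in finite dimensions of the simultaneous Bregman projection method with two step sizes, and of cyclic mirror descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite-dimensional $\ell_s$ spaces, the simultaneous Bregman projection method for a solvable split equality problem converges when both unknowns use the same admissible step size. We show that this coordination is essential for every $1<s<\infty$, $s\ne2$. Given two admissible pairs of step sizes with different ratios, we construct a solvable finite-dimensional problem and a switching sequence for which the iterates are bounded and the residual tends to zero, but the iterates do not converge. The dimension depends on $s$ and on the ratios. For the entropy kernel, and for the power kernels with $1<s<2$, the same construction yields divergence without any switching. Cyclic coordinate mirror descent with any prescribed constant step size in $(0,1)$ can fail to converge for a convex function on a cube that is $1$-smooth relative to the kernel.

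**Keywords:** Split equality problem, Bregman projection, simultaneous iterative method, mirror descent, coordinate descent, counterexample.

**2020 MSC:** 47J25, 47H09, 65K05, 90C25.

## 1. Introduction

The split equality problem of Moudafi [13] asks for

$$x\in C,\quad y\in Q\quad\text{such that}\quad Ax=By, \tag{1.1}$$

where $C\subset E_1$ and $Q\subset E_2$ are closed convex sets, and $A:E_1\to E_3$ and $B:E_2\to E_3$ are bounded linear operators. In the applications to games and domain decomposition [2], the unknowns belong to two agents who communicate through the residual $r_k=Ax_k-By_k$. When the spaces are $p$-uniformly convex and uniformly smooth, with duality mappings $J$ and Bregman projections $\Pi$, the natural iteration is

$$\begin{cases}x_{k+1}=\Pi_CJ^{-1}(Jx_k-\gamma_kA^*Jr_k),\\ y_{k+1}=\Pi_QJ^{-1}(Jy_k+\beta_kB^*Jr_k).\end{cases} \tag{1.2}$$

For $\gamma_k=\beta_k$, weak convergence was proved by Moudafi and Al-Shemas [14] in Hilbert spaces. Che, Li and Tan [7] extended this to Banach spaces, with additional fixed point constraints. Their proof uses weak-to-weak continuity of the duality mappings, which is automatic in finite dimensions.

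The introduction of [7] states the Hilbert space method with two independent sequences $\gamma_k$ and $\beta_k$, whereas the theorem of [7] has only one. The common step size is what makes the cross terms of the two Bregman estimates cancel. Must the agents really agree on it? It could be an artifact of the proof, at least in finite dimensions and for small, nearly equal steps. We show that it is not.

1. Let $1<s<\infty$, $s\neq2$. In finite-dimensional $\ell_s$ spaces, (1.2) can fail to converge on a solvable problem with compact $C,Q$. It suffices to switch suitably between any two admissible pairs $(\gamma,\beta)$ with different ratios (Theorem 3.1).
2. Mirror descent with two switching block step sizes can likewise fail on a $C^\infty$ convex function. This holds for the entropy and for all power kernels $\frac1s\sum z_l^s$ with $s>1$, $s\ne2$ (Theorem 4.1(a)).
3. For the entropy, and for $1<s<2$, cyclic coordinate mirror descent can fail with one constant step size and a fixed order of the coordinates. The objective is convex and relatively smooth on a cube (Theorem 4.1(b)). In particular, the cyclic multiplicative update
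$$z_l\leftarrow z_l\exp(-\gamma\,\partial_lF(z)),\qquad l=1,\dots,n,$$
need not converge, although the values of $F$ decrease to the minimum.

In each case the dimension depends on $s$ and on the step sizes. Nothing is claimed for $s=2$.

The closest negative results that we know are those of Bolte and Pauwels [5]. Their mirror descent example uses a kernel built for the purpose, and their coordinate descent example uses exact minimization. Our examples use the standard kernels and arbitrarily short steps.

On the positive side, Bauschke, Bolte and Teboulle [3] prove convergence of the iterates under relative smoothness, for kernels including the entropy, when all coordinates are updated at once. Variable Bregman distances are allowed in [6] under a summable growth condition. Block Bregman methods are treated in [1] under a Kurdyka–Łojasiewicz inequality. See [8, 9] for recent work on the convergence of Bregman iterates.

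The proof is geometric. Bounded Euclidean steepest descent curves of convex functions have finite length [12]; see [4] for algorithms. We show that, for $s\ne2$, the metric $\sum z_l^{s-2}dz_l^2$ admits a bounded curve of infinite length that crosses nested convex sets at an angle bounded away from zero. Small oscillations between two step ratios then make the algorithm follow this curve while it drifts along the solution set. Three devices are borrowed in spirit: thin helices from [10], rapid oscillations from convex integration [11], and the passage from nested convex sets to a very flat convex function from [5].

Section 2 contains the definitions and two lemmas. Section 3 treats (1.2), and Section 4 gives the application to mirror descent. Section 5 records the limits of the results.

## 2. Preliminaries

We write $\|\cdot\|$ for the $\ell_s$ norm and $|\cdot|$ for the Euclidean norm. For $1<s<\infty$, put $p=\max\{2,s\}$ and $q=p/(p-1)$. The space $\ell_s^n$ is $p$-uniformly convex and uniformly smooth. Its duality mapping and Bregman distance are

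$$(Jx)_l=\|x\|^{p-s}|x_l|^{s-1}\operatorname{sgn}x_l,\qquad \Delta_p(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p,$$

and $\Pi_Cx$ minimizes $\Delta_p(x,\cdot)$ over $C$. We use the following standard facts [15, 16]. There is $c>0$ with $\Delta_p(x,y)\ge c\|x-y\|^p$. For $y\in C$, one has $\Delta_p(\Pi_Cx,y)\le\Delta_p(x,y)$. Finally, for some $C_q\ge1$ depending only on $s$,

$$\|\xi-\eta\|_*^q\le\|\xi\|_*^q-q\langle\eta,J^{-1}\xi\rangle+C_q\|\eta\|_*^q.$$

A pair $(\gamma,\beta)$ is *admissible* if $0<\gamma,\beta<(q/(2C_q))^{1/(q-1)}$. This is the range used in the proof in [7] for operators of norm one. In particular, $\gamma<1$.

**Lemma 2.1.** *Run (1.2) in finite-dimensional $\ell_s$ spaces, with $\|A\|,\|B\|\le1$ and a constant admissible pair. For $(x^*,y^*)\in C\times Q$, put $r^*=Ax^*-By^*$ and $\Gamma_k=\Delta_p(x_k,x^*)/\gamma+\Delta_p(y_k,y^*)/\beta$. Then*

$$\Gamma_{k+1}\le\Gamma_k-\|r_k\|^{p-1}\big(c_0\|r_k\|-\|r^*\|\big),\qquad c_0=1-\tfrac{C_q}{q}(\gamma^{q-1}+\beta^{q-1})>0. \tag{2.1}$$

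*If (1.1) is solvable, the iterates converge to a solution.*

*Proof.* As in [7], the facts above give

$$\Delta_p(x_{k+1},x^*)\le\Delta_p(x_k,x^*)-\gamma\langle Jr_k,Ax_k-Ax^*\rangle+C_q\gamma^q\|r_k\|^p/q,$$

and the same inequality for $y$, with $\beta$ and $-B$ in place of $\gamma$ and $A$. Divide by the step sizes and add to get (2.1). If a solution exists, the iterates are therefore bounded and $r_k\to0$. Any cluster point is a solution, and (2.1) applied to it gives convergence. ∎

For $s\ge1$ and $a>0$, put

$$m(a)=a^{s/2-1},\qquad \varphi(a)=\begin{cases}a^{s-1},&s>1,\\ \log a,&s=1.\end{cases}$$

Thus $\varphi'$ is a constant multiple of $m^2$. We apply $\varphi$ to vectors coordinatewise, and use two types of kernel on the open positive orthant:

- **(S)** $h(z)=\frac1s\sum z_l^s$ for $s>1$, or $h(z)=\sum(z_l\log z_l-z_l)$ for $s=1$, so that $\nabla h=\varphi$;
- **(Q)** $h(z)=\frac12\|z\|^2$, for $1<s<2$.

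There $J=\nabla h$, with $h$ of type (S) if $s>2$ and of type (Q) if $1<s<2$.

Split the coordinates into two blocks, $z=(z',z'')$. Fix $\rho_0\ne\rho_1$, greater than $-1$ for type (S) and positive for type (Q). Define

$$H_j(z)=h(z)+\rho_jh(z''),$$

with indices read modulo $2$. The Hessian of $H_j$ is positive definite, and $\nabla H_j$ maps the orthant diffeomorphically onto a convex set.

**Definition 2.2.** For $H=H_j$, the *$H$-arc* from $\zeta$ to $P\ne\zeta$, its *normal* $n$ and its *wall function* $g$ are

$$Z(\theta)=(\nabla H)^{-1}(\nabla H(\zeta)+\theta n)\quad(0\le\theta\le1),\qquad n=\nabla H(P)-\nabla H(\zeta),\qquad g(z)=\langle n,P-z\rangle.$$

A sequence $(P_j)_{j\ge0}$ is a *chain* if the $H_j$-arcs $Z_j$ from $P_j$ to $P_{j+1}$ are uniformly bounded and

- **(C1)** $\langle n_{j-1},\dot Z_j(\theta)\rangle>0$ for all $j\ge1$ and $\theta\in[0,1]$;
- **(C2)** $\sup\{g_i(Z_j(\theta)):j\ge i+2,\ \theta\in[0,1]\}<0$ for every $i$.

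Every chain has positive *tolerances* $\delta_j\to0$ with the following property. The conditions above survive if each $Z_j$ is replaced by the $H_j$-arc from $\zeta_j$ to $P_{j+1}$, where $|\zeta_j-P_j|\le\delta_j$. Indeed, $\zeta_j$ occurs in at most two instances of (C1). It occurs in (C2) through $Z_j$ for finitely many $i$, and through $g_j$ in a single supremum over a bounded set.

**Lemma 2.3.** *Let $Z$ be an $H$-arc from $\zeta$ to $P$ with normal $n$ and wall function $g$. Let $n^-$ satisfy $\langle n^-,Z(\theta)-\zeta\rangle>0$ for $0<\theta\le1$. Given $\delta>0$, the following holds for all sufficiently small $\eta>0$.*

*Let $(z_k)$ be a finite or infinite sequence. Let $\mu_k,\mu_k^-$ start at $0$ and have increments in $[0,\eta]$. Suppose that*

$$|\nabla H(z_k)-\nabla H(\zeta)-\mu_kn-\mu_k^-n^-|\le\eta. \tag{2.2}$$

*Suppose also that $\mu_{k+1}>\mu_k$ only if $g\ge0$ at $z_k$ or $z_{k+1}$, and that $\mu^-_{k+1}>\mu^-_k$ only if $\langle n^-,\cdot-\zeta\rangle\le0$ at $z_k$ or $z_{k+1}$.*

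*Then $\mu_k\le2$, $\mu_k^-\le1$, and $z_k$ lies within $\delta$ of the arc. Moreover, $\langle n^-,z_k-\zeta\rangle\ge-K\eta$ with $K$ independent of $k$ and $\eta$, and $|z_k-P|\le\delta$ whenever $g(z_k)\le\eta$. The same holds with $n^-$ and $\mu^-$ omitted.*

*Proof.* Put $Y(\mu,\mu^-)=(\nabla H)^{-1}(\nabla H(\zeta)+\mu n+\mu^-n^-)$. This map is smooth near $[0,1]\times\{0\}$. By strict monotonicity, $g(Y(\mu,0))$ has the sign of $1-\mu$, and $\langle n^-,Y\rangle$ is strictly increasing in $\mu^-$. Choose a small $a\in(0,1)$, and then a small $b\in(0,1)$, so that on $D=[0,1+a]\times[0,b]$:

- $Y$ is within $\delta/2$ of the arc, and within $\delta/2$ of $P$ when $\mu\ge1-a$;
- $g(Y)>0$ when $\mu\le1-a$, and $g(Y)<0$ on the side $\mu=1+a$;
- $\langle n^-,Y-\zeta\rangle\ge0$, with strict inequality on the side $\mu^-=b$.

At a first exit of $(\mu_k,\mu_k^-)$ from $D$, one of these two sides is crossed and the corresponding multiplier increases. By (2.2), the points before and after this step are within $O(\eta)$ of the image of that side. For small $\eta$ this contradicts the hypothesis. Hence $(\mu_k,\mu_k^-)\in D$ for all $k$, and the conclusions follow from $z_k=Y(\mu_k,\mu_k^-)+O(\eta)$. ∎

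Chains will be built from curves of the following kind. Piecewise continuous functions are taken right-continuous, with left limits and locally finitely many jumps.

**Definition 2.4.** A *route of rate $R>0$* is a pair $(z,n)$, where $z:[0,\infty)\to(0,\infty)^d$ is bounded, continuous and piecewise $C^1$, and $n$ is piecewise continuous. For both $\nu=n(t)$ and $\nu=n(t-)$ we require:

- **(R1)** $\langle\nu,\dot z(t)\rangle\ge R$;
- **(R2)** $\langle\nu,\tilde z-z(t)\rangle>0$ whenever $\tau>t$ and $\tilde z\in\overline{z([\tau,\infty))}$.

By compactness on bounded time intervals, there are positive nonincreasing functions $r\le1$ and $c$ such that

$$\begin{aligned}\langle n(t),\dot z(\tau)\rangle&\ge3R/4 &&\text{for }t\le\tau\le t+r(t),\\ \langle n(t),z(\tau)-z(t)\rangle&\ge c(t)&&\text{for }\tau\ge t+r(t).\end{aligned} \tag{2.3}$$

The function $r$ may be decreased at the cost of changing $c$.

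## 3. The simultaneous Bregman projection scheme with two step sizes

**Theorem 3.1.** *Let $1<s<\infty$, $s\ne2$, and let $(\gamma^0,\beta^0)$ and $(\gamma^1,\beta^1)$ be admissible pairs with $\gamma^0/\beta^0\ne\gamma^1/\beta^1$. There exist finite-dimensional $\ell_s$ spaces $E_1,E_2,E_3$, operators $A,B$ of norm one, and compact convex sets $C,Q$ such that (1.1) is solvable and the following holds.*

*For some initial point and some sequence $(\gamma_k,\beta_k)$ taking only the two given values, the iterates (1.2) satisfy $Ax_k-By_k\to0$, while one coordinate of $x_k$ has every point of $[1,3]$ as a cluster value.*

We need three lemmas. The first is where $s\ne2$ enters.

**Lemma 3.2.** *Let $s\ge1$, $s\ne2$. There is a route $(a,\nu)$ such that $m(a_l)|\dot a_l|$ and $|\nu_l|/m(a_l)$ are bounded for every $l$, the sum $\sum_la_l^s$ is constant, and one coordinate is $2+\sin t$.*

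*Proof.* It suffices to obtain the bounds. We can then append $2+\sin t$, and afterwards $(S-\sum a_l^s)^{1/s}$ with $S$ large, both with zero $\nu$-component. The bounds persist because $\frac{d}{d t}a_l^s=s\,a_l^{s/2}m(a_l)\dot a_l$.

Put $\alpha=2/s$. For a coordinate $u$, write $w=u^{s/2}$. Then $m(u)\dot u=\alpha\dot w$, and

$$m(u)(\tilde u-u)=w^{1-\alpha}\tilde w^\alpha-w\quad\begin{cases}\ge\alpha(\tilde w-w),&s<2,\\ \le\alpha(\tilde w-w),&s>2.\end{cases} \tag{3.1}$$

A tilde marks a later point of the curve, or a limit of later points. We write $\Lambda=\langle\nu,\tilde a-a\rangle$.

*Case 1: $1\le s<2$.* We use three coordinates $(\xi,u,\chi)$, start with $\xi=\chi=1$, and proceed in stages $k=1,2,\dots$. In stage $k$, put $\ell=2^{-k}$ and $N=2^k$. Since $m(0+)=\infty$, we can choose levels $u_1<\dots<u_N$, starting from the top, with

$$u_N^{s/2}\le\ell,\qquad m(u_i)(u_{i+1}-u_i)>\ell.$$

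At each level $u_i$, the coordinate $\xi$ crosses $[1,1+\ell]$ at unit speed, in alternating directions. Between crossings, $u$ rises to the next level with $\dot w=1$. After the last crossing we have $\xi=1$, and $\chi$ increases at unit speed for a time $2\ell$. During the second half of that time, $w$ moves linearly to the first level of the next stage, so that $|\dot w|\le1$. Each stage lasts at least one unit of time, and the curve is bounded.

Let $d=\pm1$ be the direction of the current crossing, or of the next one if none is in progress. Put $\nu=(d,m(u),3)$ and $\Psi=\alpha w+3\chi$. Since $\alpha\le2$, the function $\Psi$ is constant during crossings and has derivative at least $1$ at all other times. This gives (R1) with $R=1$.

By (3.1), $\Lambda\ge d(\tilde\xi-\xi)+\tilde\Psi-\Psi$. Outside crossings, $d(\tilde\xi-\xi)\ge0$ for the entire future, and (R2) follows. During a crossing at level $u_i$, the same argument gives $\Lambda>0$ until the following crossing begins. From then on there are two possibilities. If $\tilde u\ge u_{i+1}$ within the same stage, then $\Lambda\ge-\ell+m(u_i)(u_{i+1}-u_i)>0$. Otherwise $\tilde\chi\ge\chi+\ell$, and then $\Lambda\ge-\ell-w+3\ell>0$.

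*Case 2: $s>2$.* Now $\alpha<1$. Fix $1<\theta<1/\alpha$ and put $c_1=\min\{\theta-1,\frac12\}$. By Young's inequality there is $K>1$ such that

$$\theta w^{1-\alpha}\tilde w^\alpha<c_1w+K\tilde w\qquad(w>0,\ \tilde w\ge0). \tag{3.2}$$

Put $\varepsilon=\alpha/(2K)$ and $K'=(K+\theta)/\varepsilon$. We first find points $1<\xi_1<\xi_2<\dots<2$ and sizes $\ell_i\in(0,1]$ with

$$\ell_i\to0,\qquad\sum\ell_i=\infty,\qquad \xi_j-\xi_i\ge K'\min\{\ell_j,\ell_i^{1-\alpha}\}\quad(i<j). \tag{3.3}$$

Suppose that a finite family satisfies the last condition, and let $I$ be an open interval. Choose finitely many closed subintervals of $I$, of total length at least $|I|/2$, that avoid the existing points. For small $\ell$, add all points of $K'\ell\,\mathbb Z$ in these subintervals, each with size $\ell$. The separation condition is preserved, and the sum of the sizes grows by at least $|I|/(4K')$. Repeat until the sizes in $I$ sum to at least $1$. Doing this successively in $(1,\frac32),(\frac32,\frac74),\dots$, with sizes tending to zero, gives (3.3).

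Choose a decreasing sequence $b_i>0$ with $b_i\le\ell_i/2$ and $(K+1)b_i\le\xi_{i+1}-\xi_i$. We use two coordinates $(\xi,u)$, and the curve runs through loops $i=1,2,\dots$. In the variables $X=\xi-\xi_i$ and $w$, loop $i$ starts at $(b_i,b_i)$ and has four straight sides.

| Side | Endpoint | Speed | $\nu$ |
|---|---|---|---|
| 1 | $(\ell_i,\ell_i)$ | $\dot w=1$ | $(1,-\theta m(u))$ |
| 2 | $(K\ell_i,\ell_i)$ | $\dot X=1$ | $(\varepsilon,-m(u))$ |
| 3 | $(Kb_i,b_i)$ | $\dot w=-1$ | $(\varepsilon,-m(u))$ |
| 4 | start of loop $i+1$ | $\dot X=1$ | $(1,0)$ |

On side 4 we have $-1\le\dot w\le0$. The required bounds hold, and the total time is infinite because $\sum\ell_i=\infty$.

For the three forms of $\nu$, consider respectively the linear functions $X-\theta\alpha w$, $\varepsilon X-\alpha w$ and $X$. The products in (R1) are the derivatives of these functions, and by (3.1) $\Lambda$ is at least their increment. The first increases along sides 1 and 2 at rate at least $1-\theta\alpha$. The second increases along sides 2, 3 and 4 at rate at least $\varepsilon$. The third increases along side 4 and the next side 1 at rate $1$. This proves (R1), and (R2) for later points on the sides just listed. For a point on side 4, all later points have larger $\xi$, so (R2) holds in full.

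It remains to use the estimates

$$\Lambda=\tilde X+(\theta-1)w-\theta w^{1-\alpha}\tilde w^\alpha\quad\text{on side 1},\qquad \Lambda\ge\varepsilon\tilde X+\tfrac12w-w^{1-\alpha}\tilde w^\alpha\quad\text{on sides 2, 3}.$$

Points of sides 3 and 4 of the same loop have $\tilde X\ge K\tilde w$, so the first expression is positive there by (3.2). Points of a later loop $j$ have $\tilde X\ge\xi_j-\xi_i$ and $\tilde w\le\ell_j\le1$, while $w\le\ell_i$. Either alternative in (3.3) then gives

$$\theta w^{1-\alpha}\tilde w^\alpha<c_1w+\varepsilon\tilde X,$$

the first by (3.2) and the second directly. So both expressions are positive. They are also positive at the limit point, where $\tilde w=0$. ∎

**Lemma 3.3.** *To a route of rate $R$ one can append three coordinates $v(t)$, with $\sum v_l^s=3$ and normal components $n_v=\frac d{dt}\varphi(v)$, so as to obtain a route of rate $5R/4$.*

*Proof.* Let $f_1,f_2$ be an orthonormal basis of the plane $\sum\omega_l=0$ in $\mathbb R^3$. Define $V>0$ by $\varphi'(1)V^2/s^2=R/3$. For a positive nonincreasing $C^1$ function $b$, put

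$$\omega=b\,(f_1\cos\vartheta+f_2\sin\vartheta),\qquad\dot\vartheta=V/b,\qquad v_l=(1+\omega_l)^{1/s}.$$

Then $|\dot\omega|^2=V^2+\dot b^2$. If $b$ and $\dot b$ are uniformly small, it follows that

$$\langle n_v(t),\dot v(t)\rangle\ge R/4,\qquad|\langle n_v(t),\dot v(\tau)\rangle|\le R/2\quad\text{for all }t,\tau.$$

Take $b$ also so small that $|\langle n_v(t),v(\tau)-v(t)\rangle|\le c(t)/2$ for $\tau\ge t$, with $c$ from (2.3). The first inequality gives (R1) with rate $5R/4$. By (2.3), the pairing of the new normal at time $t$ with the displacement from $t$ to $\tau$ is at least $\min\{R(\tau-t)/4,\ c(t)/2\}$. This gives (R2). ∎

**Lemma 3.4.** *Let $h$ be of type (S) or (Q), with $s\ne2$, and let $\rho_0\ne\rho_1$ be as in Section 2. In some finite dimension there is a chain $(P_j)$, one coordinate of which lies in $[1,3]$ and has every point of that interval as a cluster value. For type (S) we can also arrange that:*

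1. *the first coordinate of $z'$ increases strictly along every arc;*
2. *each coordinate of $z''$ increases strictly on the steps $j\to j+1$ of one parity and decreases strictly on the others.*

*Proof.* Take $(a,\nu)$ from Lemma 3.2, with $\sum a_l^s=S$. Apply Lemma 3.3 $L$ times, where $L$ will be chosen below. Define a curve $\bar z$ as follows. Its first block contains $a$ and the $3L$ added coordinates, and its second block contains two copies of $a$.

For type (S), put the additional coordinate $2-e^{-t}$ at the head of the first block. Its normal component is $\frac d{dt}\varphi(2-e^{-t})$, so it adds only positive terms to (R1) and (R2).

For type (Q), add instead the constant coordinate $1$ to the first block and the constant $(6L+2)^{1/s}$ to the second. Then $\|\bar z\|$ and $\|\bar z''\|$ are constant, and $\|\bar z''\|^s=\frac23\|\bar z\|^s$.

Put $W_i=1+\rho_i$ for type (S), and $W_i=1+\rho_i(2/3)^{(2-s)/s}$ for type (Q). Then $W_0\ne W_1$, and neither depends on $L$.

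*Two velocities.* We define a vector $e(t)$ and put $v^i=\dot{\bar z}+(-1)^ie$ for $i=0,1$. Let $u$ be a coordinate of $a$, and put $U=\varphi'(u)\dot u$. On the three copies of $u$, with the first-block copy listed first, let $e$ have components $D_1,D_2,D_3$ divided by $\varphi'(u)$, where

$$(1+2W_i)U+(-1)^i\big(D_1+W_i(D_2+D_3)\big)=\nu_u,\qquad i=0,1. \tag{3.4}$$

Since $W_0\ne W_1$, these equations determine $D_1$ and $D_2+D_3$, and both are $O(m(u))$. Let $D_2-D_3$ be a large constant multiple of $m(u)$, so that $D_2\ge|U|+m(u)$ and $D_3\le-|U|-m(u)$.

For type (Q), choose the components of $e$ on the two constant coordinates so that $e'\perp\varphi(\bar z')$ and $e''\perp\varphi(\bar z'')$. All remaining components of $e$ are zero. The quantities $m(\bar z_l)|e_l|$ are bounded independently of $L$. For the constant coordinates this holds because they are at least $1$, and because $\varphi(\bar z_l)|e_l|=\bar z_l^{s/2}m(\bar z_l)|e_l|$ for $s>1$.

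Put $n^i=\nabla^2H_i(\bar z)v^i$, divided in case (Q) by the constant $\|\bar z\|^{2-s}$. In case (Q) the velocities are tangent to the spheres of $\|z\|$ and $\|z''\|$. Hence, in both cases,

$$n^i_l=\varphi'(\bar z_l)v_l^i\ \text{ in the first block},\qquad n^i_l=W_i\varphi'(\bar z_l)v^i_l\ \text{ in the second}.$$

By (3.4), the components of $n^i$ on the three copies of $u$ sum to $\nu_u$. Thus both $(\bar z,n^0)$ and $(\bar z,n^1)$ are routes. Their rate $R$ tends to infinity with $L$.

On the other hand, $|\langle n^i(t),e(\tau)\rangle|\le K$ for $\tau$ sufficiently close to $t$, with $K$ independent of $L$. Choose $L$ so that $R\ge4K$. For suitable $r$ and $c$, (2.3) now gives, for all $i,i'\in\{0,1\}$,

$$\begin{aligned}\langle n^i(t),v^{i'}(\tau)\rangle&\ge R/2&&\text{for }t\le\tau\le t+r(t),\\ \langle n^i(t),\bar z(\tau)-\bar z(t)\rangle&\ge c(t)&&\text{for }\tau\ge t+r(t).\end{aligned} \tag{3.5}$$

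*Discretization.* Take a partition $0=t_0<t_1<\dots\to\infty$ containing all jump times. Put $\Delta_k=(t_{k+1}-t_k)/2$ and

$$P_{2k}=\bar z(t_k),\qquad P_{2k+1}=\bar z(t_k)+\Delta_kv^0(t_k).$$

Let $j=2k+i$. As the mesh tends to zero, the differences

$$Z_j-\bar z(t_k),\qquad \dot Z_j/\Delta_k-v^i(t_k),\qquad n_j/\Delta_k-n^i(t_k)$$

tend to zero, uniformly on bounded time intervals. Here $n_j$ is normalized in the same way as $n^i$.

Choose the mesh on each $[T,T+1]$ so fine that it is below $r(T+1)$, and that these errors are negligible in (3.5) for all $t\le T+1$. This is possible because $\bar z$ is bounded and $n^i,v^i$ are locally bounded. For $j<j'$, with $k=\lfloor j/2\rfloor$ and $k'=\lfloor j'/2\rfloor$, we obtain

$$\langle n_j,\dot Z_{j'}\rangle>0\ \text{ if }t_{k'}\le t_k+r(t_k),\qquad g_j(Z_{j'})\le-\tfrac12\Delta_kc(t_k)\ \text{ otherwise}.$$

These imply (C1) and (C2). For a sufficiently fine partition with mesh tending to zero, the coordinate $2+\sin t$ gives the required cluster values. We use its first-block copy, for which $P_{2k}$ lies in $[1,3]$; the odd vertices are within a vanishing distance of that interval, and only this approximate containment is asserted for them. Properties 1 and 2 follow from the signs of the components of $v^0$ and $v^1$. ∎

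*Proof of Theorem 3.1.* Take the chain of Lemma 3.4 with $J=\nabla h$ and $\rho_i=\gamma^i/\beta^i$. Write $x=(z,\sigma)$ with $\sigma\in\mathbb R$, and let $y$ have the dimension of $z''$. Put

$$A(z,\sigma)=(z'',\sigma),\qquad By=(y,0).$$

For the moment let $Q=E_2$. We write $\hat z=((z,0),z'')$, which is a state with zero residual.

*The induction.* We construct points $\zeta_j$ with $|\zeta_j-P_j|\le\delta_j$, times $0=k_0<k_1<\dots$, and numbers $\varepsilon_j>0$. From now on $Z_j,n_j,g_j$ refer to the $H_j$-arc from $\zeta_j$ to $P_{j+1}$. Put

$$C_j=\{(z,\sigma):\sigma\ge0,\ \sigma\ge\varepsilon_ig_i(z)\text{ for }i\le j\}.$$

For $k_j\le k<k_{j+1}$ we use the step pair with index $j$ modulo $2$.

Suppose that the run with constraint $C_{j-1}$, continued forever with pair $j-1$, converges to $\hat\zeta_j$ and has $\sigma_k>0$ for all $k$. Given $\eta_0>0$, take $k_j$ so large that the state at time $k_j$ is within $\eta_0$ of $\hat\zeta_j$. Then take $\varepsilon_j\le\eta_0$ so small that $x_k\in C_j$ for all $k\le k_j$. Replacing $C_{j-1}$ by $C_j$ does not change these iterates. For $j=0$, take $\zeta_0=P_0$, $C_{-1}=\{\sigma\ge0\}$, and a start near $\hat P_0$ with $\sigma_0>0$.

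Continue the run with $C_j$ and pair $j$. Below, $o(1)$ refers to $\eta_0\to0$, uniformly in $k\ge k_j$. By (C1) and (C2), $\hat P_{j+1}$ is a solution. By Lemma 2.1 the run is bounded, uniformly in $\eta_0$, and converges to a solution.

*The residual is $o(1)$.* For a constant $K_1\ge2$, call $k$ *quiet* if $\|r_k\|\le K_1\eta_0$. The index $k_j$ is quiet when $K_1$ is large. By compactness, the state at a quiet index is within $o(1)$ of some $\hat z$ with $(z,0)\in C_{j-1}$. It is therefore within $o(1)$ of

$$(x^*,y^*)=\big((z,\varepsilon_j\max\{g_j(z),0\}),\,z''\big)\in C_j\times Q.$$

Here $\|r^*\|\le K_2\eta_0$, with $K_2$ independent of $K_1$ for small $\eta_0$. Fix $K_1\ge K_2/c_0$. By (2.1), $\Gamma$ is $o(1)$ one step after a quiet index, and it does not increase until the next quiet index. Hence all residuals are $o(1)$. The same argument shows that all steps of the run are $o(1)$.

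*The run follows the arc.* The optimality conditions for the projection onto $C_j$ read

$$Jx_{k+1}=Jx_k-\gamma A^*Jr_k+\lambda_k(0,1)+\sum_{i\le j}\lambda_{k,i}(\varepsilon_in_i,1). \tag{3.6}$$

The multipliers are nonnegative, and $\lambda_{k,i}>0$ only if $g_i(z_{k+1})\ge0$. The last coordinate of (3.6) shows that all multipliers are $o(1)$.

Let $\Theta_k$ be the $z$-part of $Jx_k$ plus $\rho_j(0,Jy_k)$. The residual terms cancel, so that

$$\Theta_{k+1}-\Theta_k=\sum_{i\le j}\lambda_{k,i}\varepsilon_in_i,\qquad\Theta_k=\nabla H_j(z_k)+o(1).$$

Choose $\delta\le\delta_{j+1}$ so small that the $2\delta$-neighborhood of $Z_j$ lies in the positive orthant and $g_i<0$ on it for $i\le j-2$. This is possible by (C2). If $z_k$ is within $\delta$ of the arc, only the walls $j-1$ and $j$ can contribute at the next step.

Since $g_{j-1}(\zeta_j)\le0$, the inequality $g_{j-1}(z)\ge0$ implies $\langle n_{j-1},z-\zeta_j\rangle\le0$. By (C1), Lemma 2.3 applies with $n=n_j$ and $n^-=n_{j-1}$, the numbers $\mu_k,\mu^-_k$ being the accumulated coefficients of these vectors. Induction on $k$ shows that, for small $\eta_0$, the whole run stays within $\delta$ of the arc. Its limit $\hat\zeta_{j+1}$ satisfies $g_j(\zeta_{j+1})\le0$. Hence $|\zeta_{j+1}-P_{j+1}|\le\delta_{j+1}$.

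We may also assume that $\|r_k\|\le\min\{2^{-j},\|x_k\|\}$ throughout this run. If $\sigma_k>0$, then (3.6) shows that the last coordinate of $Jx_{k+1}$ is at least

$$(\|x_k\|^{p-s}-\gamma\|r_k\|^{p-s})\,\sigma_k^{s-1}>0.$$

Thus $\sigma_k>0$ for all $k$, and the induction is complete.

*Conclusion.* Let $C=\bigcap_jC_j$. All constructed iterates lie in $C$, so they are the iterates of (1.2) for $C$. They are bounded, $r_k\to0$, and $z_{k_j}-P_j\to0$ if the numbers $\eta_0$ are taken to tend to zero. This gives the asserted cluster values. Every cluster point solves (1.1). Finally, intersect $C$ and $Q$ with large closed balls, which changes no iterate. ∎

## 4. Application

We apply the same chain to the minimization of a convex function. Let $h$ be of type (S). Mirror descent with two block step sizes is

$$\varphi(z'_{k+1})=\varphi(z'_k)-\gamma_k\nabla_{z'}F(z_k),\qquad\varphi(z''_{k+1})=\varphi(z''_k)-\beta_k\nabla_{z''}F(z_k). \tag{4.1}$$

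A sweep of cyclic coordinate mirror descent performs the updates

$$\varphi(z_l)\leftarrow\varphi(z_l)-\gamma\,\partial_lF(z),\qquad l=1,\dots,n, \tag{4.2}$$

each at the current point.

**Theorem 4.1.**

**(a)** *Let $s\ge1$, $s\ne2$, and take two pairs of positive step sizes with different ratios. For some $n$ there are a convex $F\in C^\infty(\mathbb R^n)$ with Lipschitz gradient, a starting point, and a sequence $(\gamma_k,\beta_k)$ taking only these two values, such that the iterates (4.1) are positive and bounded, $F(z_k)\to\min F$, and $(z_k)$ does not converge.*

**(b)** *Let $1\le s<2$ and $0<\gamma<1$. For some $n$ and $M$ there is a continuous convex function $F$ on $[0,M]^n$, of class $C^1$ in the open cube and with $h-F$ convex there, that has the following property. From some starting point, the iterates (4.2) stay in the open cube, the values of $F$ decrease to $\min F$, and the sequence of completed sweeps does not converge.*

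*Proof.* Fix a convex $C^\infty$ function $\psi$ that vanishes on $(-\infty,0]$, has $\psi'>0$ on $(0,\infty)$, and has compactly supported second derivative. We shall build

$$G(z)=\sum\varepsilon\,\psi(g(z)),$$

with one term, and one small coefficient $\varepsilon$, for each arc to be followed.

In (a), take the chain of Lemma 3.4 with $\rho_i=\gamma^i/\beta^i-1$, and put $F=G$. When pair $j$ is used, (4.1) becomes

$$\nabla H_j(z_{k+1})=\nabla H_j(z_k)-\gamma^j\nabla G(z_k). \tag{4.3}$$

*Step 1: the objective in (b).* For $\kappa^\pm>0$ and $a,y>0$, let

$$S(a,y)=\tfrac12\kappa^{\pm}(a-y)^2\,\varphi'\!\Big(\frac{a+y}2\Big),$$

where $\pm$ is the sign of $a-y$. Since $1/\varphi'$ is positive and concave, $S$ is convex. It is $C^1$ and extends continuously to the closed quadrant. By homogeneity, its second derivatives off the diagonal are $O(\max\kappa^\pm\,(a+y)^{s-2})$, and $(a+y)^{s-2}\le\min\{a^{s-2},y^{s-2}\}$. Hence there is $\kappa\in(0,\frac12)$, depending only on $s$, such that $\frac12h-S$ is convex whenever $\kappa^\pm\le2\kappa$.

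Put $\kappa_0=\kappa$ and $\kappa_1=2\kappa$, and take the chain of Lemma 3.4 with $\rho_i=1-\gamma\kappa_i$. Give each coordinate $z''_l$ a partner $y_l$, and set

$$F(z,y)=G(z)+\sum_lS_l(z''_l,y_l).$$

If $z_l''$ increases on the steps of parity $i$, then $S_l$ has $\kappa^+=\kappa_i$ and $\kappa^-=\kappa_{1-i}$. Thus the sign of the $j$-th step always selects $\kappa_j$. Each sweep updates the coordinates of $z$ first and those of $y$ afterwards. Let $M$ exceed all coordinates of all arcs, perturbed within their tolerances, by $2$.

Consider one pair $(a,y)=(z''_l,y_l)$, and put $d=\varphi(a)-\varphi(y)$. Locally uniformly,

$$\partial_aS=\kappa^\pm d+O(d^2),\qquad\partial_yS=-\kappa^\pm d+O(d^2).$$

Let $d_k$ be the value of $d$ before sweep $k$, and $d_k^*$ its value after $a$ has been updated. Let $f_k$ be the corresponding component of $-\gamma\nabla G$ in that update. With the contraction $T(d)=(1-\gamma\kappa^\pm)d$, we have

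$$d_k^*=T(d_k)+f_k+O(d_k^2),\qquad d_{k+1}=T(d_k^*)+O(d_k^{*2}),\qquad\varphi(y_{k+1})-\varphi(y_k)=d_k^*-d_{k+1}. \tag{4.4}$$

Suppose that $|d_0|$ and all $|f_k|$ are at most a small number $\omega$. By contraction,

$$\max(|d_k|+|d_k^*|)=O(\omega),\qquad \sum(|d_k|+|d_k^*|)=O\Big(\omega+\sum|f_k|\Big). \tag{4.5}$$

Suppose in addition that $\sum|f_k|=O(1)$, and that all nonzero $f_k$ have the sign that selects $\kappa_j$. The error terms in (4.4) then have total size $O(\omega)$. Deleting them and setting $d_0=0$ changes $(d_k)$ and $(d^*_k)$ by $O(\omega)$ in $\ell_1$. The resulting sequences have constant sign, so they obey $d_k^*=\rho_j^2d^*_{k-1}+f_k$. Summing this recursion gives $(1-\rho_j^2)\sum d_k^*=\sum f_k+O(\omega)$, while the total change of $\varphi(y)$ is $(1-\rho_j)\sum d_k^*+O(\omega)$. Therefore

$$(1+\rho_j)\big(\varphi(a_k)-\varphi(a_0)\big)=\sum_{i<k}f_i+O(\omega). \tag{4.6}$$

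This replaces (4.3): the direction of motion now selects the weight.

*Step 2: following one arc.* Suppose that finitely many terms of $G$ have been chosen, the last with wall function $g^-$ and normal $n^-$. Suppose that the iterates converge to $\zeta$, or to $(\zeta,\zeta'')$ in (b), with $g^-(\zeta)\le0$. Let $Z$ be an $H_j$-arc from $\zeta$ to $P$, with normal $n$ and wall function $g$. Assume that $Z$ and $n^-$ satisfy the hypothesis of Lemma 2.3, and that all older wall functions are negative along $Z$. In (b), assume also that

$$\text{one of }n,n^-\text{ vanishes on the second block, and the other has there the signs of }P_{j+1}-P_j. \tag{4.7}$$

For the first arc, $g^-$ and $n^-$ are absent.

Fix $\delta>0$ so small that the $2\delta$-neighborhood of $Z$ is positive and the older wall functions are negative on it. Take a small $\eta$ as in Lemma 2.3, and choose a time at which the state is within $\eta^2$ of its limit. Add the term $\varepsilon\psi(g)$ to $G$, with $\varepsilon\le\eta^2$ so small that the state at that time moves by less than $\eta^2$. This is possible because finitely many iterates depend continuously on $\varepsilon$. Restart the index $k$ at that time. In (a), use pair $j$ from then on and write $\gamma=\gamma^j$.

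Define

$$\mu_k=\gamma\sum_{i<k}\varepsilon\,\psi'(g(z_i)),\qquad\mu_k^-=\gamma\sum_{i<k}\varepsilon^-\psi'(g^-(z_i)).$$

These increase only as allowed in Lemma 2.3. We verify the remaining hypotheses of that lemma by induction on $k$. Constants may depend on the arc and on the earlier terms, but not on $k$ or $\eta$.

If the hypotheses hold up to $k$, the points $z_i$ with $i\le k$ are within $\delta$ of the arc and satisfy $g^-(z_i)\le K\eta$. Since $\psi$ is flat at $0$, the gradient and Hessian of $G$ are $O(\eta^2)$ within distance $\eta$ of these points. In particular, the next increments of $\mu$ and $\mu^-$ are $O(\eta^2)$. In (a), equation (4.3) now gives (2.2) at $k+1$, with error $O(\eta^2)$.

In (b), induction over the individual updates, using (4.4), shows that each update is $O(\eta^2)$. So all intermediate points of sweep $i$ are within $\eta$ of $z_i$. The vector $\mathbf f_i$ of contributions of $-\gamma\nabla G$ to that sweep therefore satisfies

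$$\mathbf f_i=(\mu_{i+1}-\mu_i)n+(\mu^-_{i+1}-\mu_i^-)n^-+O(\eta^2|z_{i+1}-z_i|).$$

By (4.5), $\sum|z_{i+1}-z_i|=O(\eta^2+\sum|\mathbf f_i|)$. Since $\mu$ and $\mu^-$ are bounded, we conclude that

$$\sum_{i\le k}|\mathbf f_i|=O(1),\qquad\sum_{i\le k}\mathbf f_i=\mu_{k+1}n+\mu^-_{k+1}n^-+O(\eta^2).$$

By (4.7), each second-block component of $\mathbf f_i$ has the sign required for (4.6). The first-block coordinates receive only $\mathbf f_i$. Hence (2.2) holds at $k+1$, again with error $O(\eta^2)$. This closes the induction for small $\eta$.

The multipliers are bounded, so the steps are summable, and in (b) the differences $d_k$ tend to zero. Also $\psi'(g(z_k))\to0$ and $\psi'(g^-(z_k))\to0$. Thus the iterates stay within $\delta$ of the arc and converge to a point at which all chosen wall functions are nonpositive. By Lemma 2.3 this point is within $\delta$ of $P$.

*Step 3: following the chain.* In (a), apply Step 2 successively to the arcs from $\zeta_j$ to $P_{j+1}$. Here $\zeta_j$ is the preceding limit, obtained within the tolerance $\delta_j$ of $P_j$. The hypotheses are (C1) and (C2).

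In (b), we insert a short auxiliary arc between consecutive arcs in order to ensure (4.7). By Lemma 3.4, we may shrink the tolerances so that the perturbed normals keep their signs on the second block and in the first coordinate. We may also assume that the first coordinates of $P_j$ and $P_{j+1}$ differ by more than $\delta_j+\delta_{j+1}$.

After following arc $j-1$ to a limit within $\delta_j/2$ of $P_j$, follow an arc that increases only the first coordinate, by less than $\delta_j/4$. This is an $H_{j-1}$-arc. It satisfies the hypotheses of Step 2 because the first component of $n_{j-1}$ is positive and (C2) holds throughout the tolerance ball. Make its limit so accurate that it lies in this ball and has $g_{j-1}<0$. Call that limit $\zeta_j$.

Now follow the $H_j$-arc from $\zeta_j$ to $P_{j+1}$. Along it the first coordinate increases, which gives the hypothesis on the preceding auxiliary wall. The older auxiliary wall functions are negative by the spacing of the first coordinates. The functions $g_i$ with $i<j$ are negative by (C1) and (C2). Every second normal vanishes on the second block, so (4.7) always holds.

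*Step 4: passage to the limit.* Take the accuracies $\delta$ and $\eta$ to tend to zero. Choose the coefficients $\varepsilon$ to decrease so rapidly that the series for $G$ converges in $C^\infty$ and has a bounded Hessian. In (b), require also that $\frac12h-G$ be convex on the cube, which is possible because $h$ is strongly convex there.

Finally, require the $i$-th added term to move all previously constructed iterates by less than $2^{-i}$. Each iterate is also to remain in a compact subset of the open orthant, or of the open cube in (b), fixed when that iterate is first constructed. The iterates for the final $F$ are then the limits of these approximations.

They are bounded and approach $P_j$ at suitable times $k_j$, so they do not converge. At every cluster point all wall functions are nonpositive, and in (b) $y=z''$. Hence $F=0=\min F$ there, and the values tend to the minimum. In (b), $h-F$ is convex, so an update from $X$ to $X^+$ satisfies

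$$F(X^+)\le F(X)-(\gamma^{-1}-1)\langle\nabla h(X^+)-\nabla h(X),X^+-X\rangle\le F(X).$$

This proves the monotonicity. ∎

## 5. Concluding remarks

The dimension produced by Lemma 3.4 grows as the two step ratios approach each other, and we have not tried to minimize it. The set $C$ and the function $F$ are built from infinitely many half-spaces, so the examples say nothing against convergence for polyhedral or semialgebraic data. In Theorems 3.1 and 4.1(a), the switching times are constructed together with the problem. Theorem 4.1(b) needs no switching, but it uses the concavity of $1/\varphi'$, and we do not prove it for $s>2$.
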